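\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\tot}{\mathrm{sum}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\prv}{\mathrm{prev}}
\newcommand{\chain}{\mathrm{chain}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}

\title{Optimal budgeted reward mechanisms in linear time\\ from sorted types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Tang, Wang, Xiao and Yang reduced the design of an optimal budgeted reward function for $n$ content creators with known types to a linear program with bounded, increasing variables and one budget constraint. They solved it in $O(n\log n)$ time. We solve it deterministically with $O(n)$ arithmetic operations and comparisons. The same bound holds with an arbitrary linear objective, arbitrary finite lower and upper bounds, and any fixed number of arbitrary linear side constraints. Hence the optimal mechanism can be computed in linear time from sorted types. If the types are also distinct, a fixed number of further budgets and quotas may be imposed. For unsorted types, we prove that computing the optimal value requires $\Omega(n\log n)$ steps in the algebraic computation tree model.
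\end{abstract}

\section{Introduction}\label{sec:intro}

A website that lives on user-generated content (UGC) often pays its contributors, and it wants as much quality as its budget can buy. One line of research lets the contributors compete, through rank-order prizes \cite{GH14} or through top-$K$ and proportional sharing \cite{XQYL14}. Another announces a single reward function, so that a contributor's payment depends only on the quality of her own content.

Chen, Tang, Wang, Xiao and Yang \cite{CTWXY19} study the second approach for agents with linear costs and known types, where a type is a cap on quality. They take the types in sorted order, and their main result is an $O(n\log n)$ algorithm for the optimal reward function. In a later paper \cite{CTWXY22}, the same authors show that a version with general costs is NP-hard, and they treat convex costs by convex optimization. For the model of \cite{CTWXY19}, we know of no bound better than $O(n\log n)$. Their algorithm is also tied to a single budget, whereas a website may have separate budgets for groups of users, a cap on the largest reward, or a quota for the output of newcomers. This leads to the question of the present paper:

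\begin{quote}
How fast can the optimal reward function be found, and do further constraints make it harder?
\end{quote}

For the model of \cite{CTWXY19}, the answer is $\Theta(n)$ when the types are sorted (Theorem~\ref{thm:greedy}). When they are not, it is $\Theta(n\log n)$ in the algebraic computation tree model (Theorem~\ref{thm:lower}). For sorted, distinct types, the time remains linear under any fixed number of budgets and quotas (Corollary~\ref{cor:mech}). This last statement comes from our main result, Theorem~\ref{thm:main}, which is about linear programs.

\subsection{Our Techniques}

The linear program solved in \cite{CTWXY19} is
\begin{equation}\label{lp:one}
\begin{aligned}
\text{maximize}\quad & \textstyle\sum_{i=1}^n x_i\\
\text{subject to}\quad & 0\le x_i\le q_i, \qquad i=1,\dots,n,\\
& x_1\le x_2\le\dots\le x_n,\\
& \textstyle\sum_{i=1}^n z_ix_i\le K,
\end{aligned}
\end{equation}
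with $0<q_1\le\dots\le q_n$, $z_i>0$ and $K>0$. We consider the more general program
\begin{equation}\label{lp:gen}
\begin{aligned}
\text{maximize}\quad & c\cdot x\\
\text{subject to}\quad & l_i\le x_i\le u_i, \qquad i=1,\dots,n,\\
& x_1\le x_2\le\dots\le x_n,\\
& Ax\le b,
\end{aligned}
\end{equation}
where $c,l,u\in\R^n$, $A\in\R^{d\times n}$ and $b\in\R^d$ are arbitrary. \emph{For every fixed $d$, we solve Problem~\eqref{lp:gen} deterministically in $O(n)$ time.} The hidden constant grows very quickly with $d$, so we also give a simple linear-time algorithm for Problem~\eqref{lp:one}.

Several related programs have been studied. Dyer \cite{Dyer84} and Zemel \cite{Zemel84} solve the linear multiple-choice knapsack problem in linear time, the latter for any fixed number of rows. That problem is a special case of \eqref{lp:gen}. In the other direction, the natural encoding of \eqref{lp:gen} as a multiple-choice knapsack problem can have $\Theta(n^2)$ items. General methods for a fixed number of side constraints \cite{NPT92,AF96,CEHRW20} typically lose at least logarithmic factors. Such factors have been removed for path and tree partitioning \cite{Fred91,FZ17}, for a class of parametric problems on graphs of bounded tree-width \cite{FS97}, and, with randomization, for certain multi-parameter matroid problems \cite{FB00}. The recent preprint \cite{Proj26} studies Euclidean projection onto the bounded monotone vectors that lie on one hyperplane, using linear-time oracles for the problem without the hyperplane. We are not aware of an earlier linear-time algorithm for \eqref{lp:gen}, even for $d=1$.

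In Section~\ref{sec:greedy} we solve Problem~\eqref{lp:one}. We start from the blocks computed in \cite{CTWXY19} and show that the amount by which each block can be raised is also known in advance. This leaves a fractional knapsack problem, which needs only a weighted median \cite{BZ80}.

With several constraints, the blocks depend on the unknown Lagrange multipliers $\lambda\in\R^d$, so they cannot be computed first. In Section~\ref{sec:general} we write the Lagrangian as the area under the upper envelope of $n+1$ horizontal segments whose heights are affine in $\lambda$. The envelopes of two adjacent groups of segments cross only once. They can therefore be joined by a binary search, much like convex hulls in the structure of Overmars and van Leeuwen \cite{OvL81}. We run many of these searches together and resolve their comparisons with Megiddo's multidimensional search \cite{Meg84}. Each question that it asks is answered by running the same algorithm on a hyperplane, starting from the envelopes joined so far. The questions thus become geometrically cheaper. The principle of speeding up the tests as a search proceeds is due to Frederickson \cite{Fred91,FZ17}. Recursing on hyperplanes and recovering a primal solution from the points generated are standard \cite{NPT92,CEHRW20}. Our contribution is the envelope representation of \eqref{lp:gen}, together with a schedule of joins that keeps the geometric saving through all $d$ levels of recursion.

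In Section~\ref{sec:lower} we show that unsorted types bring the logarithmic factor back, even when the optimal reward function has at most two jumps.

\section{Preliminaries}\label{sec:prelim}

We use the model of \cite{CTWXY19}. There are $n$ agents with publicly known types $0<q_1\le\dots\le q_n$. The types are given in this order, except in Section~\ref{sec:lower}. Agent $i$ chooses a quality $x_i\in[0,q_i]$ and bears the cost $Cx_i/q_i$, where $C>0$.

\begin{definition}[Implementation]
A \emph{reward function} is a map $f:\R_{\ge0}\to\R_{\ge0}$. It \emph{implements} the profile $x$ if, for each $i$, the quality $x_i$ maximizes $f(y)-Cy/q_i$ over $y\in[0,q_i]$.
\end{definition}

In the \emph{basic problem}, the website has a budget $B>0$. It chooses $f$ and a profile $x$ implemented by $f$, so as to maximize the gross product $\sum_i x_i$ subject to $\sum_i f(x_i)\le B$. As in \cite{CTWXY19}, indifferent agents thus follow the website's choice.

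In the \emph{extended problem}, the website maximizes $\sum_i c_ix_i$ subject to minimum qualities $x_i\ge l_i$, where $l_i\ge 0$, and to $d$ constraints
\begin{equation}\label{eq:ext}
\sum_{i=1}^n\bigl(\alpha_{ri}x_i+\beta_{ri}f(x_i)\bigr)\le B_r,\qquad r=1,\dots,d.
\end{equation}
Here $\beta_{ri}\ge0$, while $c_i$, $\alpha_{ri}$ and $B_r$ have any sign. A budget for a group, a cap on the reward of the top agent and a quota for the total quality of a group all have this form.

Running times count the operations $+,-,\times,\div$, comparisons and memory accesses at unit cost. Constants in $O(\cdot)$ may depend on $d$. We use two classical deterministic algorithms. A median of $N$ numbers can be found in $O(N)$ time \cite{BFPRT73}, and a linear program with $N$ constraints and a fixed number of variables can be solved in $O(N)$ time \cite{Meg84}. The lemmas are proved in the appendices.

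\section{The Optimal Mechanism}\label{sec:mech}

We first recall why mechanism design reduces to linear programming. For a nondecreasing profile $x$, put $x_0=0$ and
\[
\pi_i(x)=C\sum_{j=1}^{i}\frac{x_j-x_{j-1}}{q_j},\qquad
f_x(y)=\max\{\pi_i(x): 0\le i\le n,\ x_i\le y\}.
\]
The next lemma is contained in Lemmas 1 and 2 of \cite{CTWXY19} and their proofs. We include a proof for completeness.

\begin{lemma}[\cite{CTWXY19}]\label{lem:impl}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $f$ implements $x$ and $q_i<q_j$, then $x_i\le x_j$.
\item Let $x$ be nondecreasing with $0\le x_i\le q_i$. Every $f$ that implements $x$ satisfies $f(x_i)\ge\pi_i(x)$ for all $i$. The step function $f_x$ implements $x$ and satisfies $f_x(x_i)=\pi_i(x)$ for all $i$.
\end{enumerate}
\end{lemma}

In the basic problem, agents of equal type can exchange their qualities without affecting the objective or the total payment. So $x$ may be taken nondecreasing, and $f=f_x$. This gives Problem~\eqref{lp:one} with $K=B/C$, $z_n=1/q_n$, and $z_i=(n-i+1)/q_i-(n-i)/q_{i+1}$ for $i<n$.

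In the extended problem with distinct types, $x$ is nondecreasing by (i). Since $\beta_{ri}\ge0$, we may again take $f=f_x$. Constraint~\eqref{eq:ext} then becomes
\[
\sum_{i=1}^n\alpha_{ri}x_i+C\sum_{j=1}^n\frac{x_j-x_{j-1}}{q_j}\sum_{i=j}^n\beta_{ri}\le B_r,
\]
so we obtain Problem~\eqref{lp:gen} with $u=q$. In both cases, $O(n)$ time suffices to write down the program and to list the steps of $f_x$ from a solution $x$.

\section{A Greedy Algorithm in Linear Time}\label{sec:greedy}

This section treats Problem~\eqref{lp:one}. Put $q_0=0$, and for $i<j$ let
\[
\tot(i,j)=z_i+\dots+z_{j-1},\qquad \avg(i,j)=\frac{\tot(i,j)}{j-i}.
\]
Once the prefix sums of $z$ are stored, each of these values takes $O(1)$ time to compute.

Algorithm~\ref{alg:greedy} assigns to each index $i$ the \emph{block} $\{i,\dots,\nxt(i)-1\}$. The index $\nxt(i)$ is the ``blocker'' of \cite{CTWXY19}, and we compute it as they do, by pooling adjacent violators \cite{ABERS55}. We also record $\prv(i)$, the index whose block absorbs that of $i$. It determines the height $D_i$ by which the block of $i$ may be raised.

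\begin{algorithm}[htbp]
\caption{An $O(n)$ algorithm for Problem~\eqref{lp:one}}\label{alg:greedy}
\For{$i\leftarrow n$ \textbf{\emph{down to}} $1$}{
  $\nxt(i)\leftarrow i+1$,\quad $\prv(i)\leftarrow0$\;
  \While{$\nxt(i)\le n$ and $\avg(i,\nxt(i))\le y_{\nxt(i)}$}{
    $j\leftarrow\nxt(i)$,\quad $\prv(j)\leftarrow i$,\quad $\nxt(i)\leftarrow\nxt(j)$\;
  }
  $y_i\leftarrow\avg(i,\nxt(i))$\;
}
$D_i\leftarrow q_i-q_{\prv(i)}$ and $W_i\leftarrow D_i\,\tot(i,\nxt(i))$ for all $i$\;
\lIf{$\sum_iW_i\le K$}{\Return $q$}
find $y^*\in\{y_1,\dots,y_n\}$ with $\sum_{y_i<y^*}W_i\le K<\sum_{y_i\le y^*}W_i$\;\label{line:select}
set $\varphi_i\leftarrow1$ if $y_i<y^*$ and $\varphi_i\leftarrow0$ if $y_i>y^*$, and give the other $\varphi_i$ the common value in $[0,1)$ for which $\sum_i\varphi_iW_i=K$\;
\Return $x$, where $x_j=\sum_{i:\,i\le j<\nxt(i)}\varphi_iD_i$\;
\end{algorithm}

Let $\chain(h)$ be the sequence $h,\nxt(h),\nxt(\nxt(h)),\dots$, stopped before $n+1$. The blocks of its members partition $\{h,\dots,n\}$.

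\begin{lemma}\label{lem:blocks}
The \textbf{for} loop of Algorithm~\ref{alg:greedy} takes $O(n)$ time. After it,
\begin{enumerate}[label=(\roman*)]
\item the values $y_i$ decrease along every $\chain(h)$;
\item $\avg(j,\nxt(i))\ge y_i$ whenever $i\le j<\nxt(i)$;
\item $i\in\chain(h)$ if and only if $\prv(i)<h\le i$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:greedy}
Algorithm~\ref{alg:greedy} solves Problem~\eqref{lp:one} in $O(n)$ time. Hence the basic problem with sorted types can be solved in $O(n)$ time.
\end{theorem}

\begin{proof}
Let $x^{(h)}$ be the vector that equals $0$ before position $h$ and equals $\varphi_i$ on the block of each $i\in\chain(h)$. It has entries in $[0,1]$, and it is nondecreasing by Lemma~\ref{lem:blocks}(i). By (iii), $D_i=\sum_{h:\,i\in\chain(h)}(q_h-q_{h-1})$, and therefore
\begin{equation}\label{eq:layers}
x=\sum_{h=1}^n(q_h-q_{h-1})\,x^{(h)}.
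\end{equation}
So $x$ is nondecreasing and $0\le x_j\le q_j$. Also $z\cdot x=\sum_i\varphi_iW_i$. The same computation with all $\varphi_i=1$ gives $x=q$, so $\sum_iW_i=z\cdot q$. Thus, if the algorithm returns $q$, this vector is feasible and clearly optimal. Otherwise $x$ is feasible and $z\cdot x=K$.

In the latter case, let $x'$ be any feasible vector, and let $t\in[q_{h-1},q_h)$. The set $\{j:x'_j>t\}$ is a suffix of $\{h,\dots,n\}$. It meets the block of each $i\in\chain(h)$ in a possibly empty suffix of that block. By (ii),
\[
\sum_{j:\,x'_j>t}(y^*-z_j)\le\sum_{i\in\chain(h)}(\nxt(i)-i)\max\{0,y^*-y_i\}
=\sum_{j=1}^n(y^*-z_j)\,x^{(h)}_j.
\]
Integrating over $t\in[0,q_n)$ and using \eqref{eq:layers}, we get $y^*\sum_jx'_j-z\cdot x'\le y^*\sum_jx_j-K$. Since $z\cdot x'\le K$ and $y^*>0$, the vector $x$ is optimal.

Line~\ref{line:select} takes $O(n)$ time by repeatedly splitting the remaining values at their median \cite{BZ80}. To compute $x$, add $\varphi_iD_i$ at position $i$ of an array of zeros, subtract it at position $\nxt(i)$, and take prefix sums.
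\end{proof}

\section{A More General Algorithm}\label{sec:general}

We now turn to Problem~\eqref{lp:gen} with a fixed $d\ge1$. Let $X$ be the set of nondecreasing vectors $x$ with $l\le x\le u$. Replacing $l_i$ by $\max_{j\le i}l_j$ and $u_i$ by $\min_{j\ge i}u_j$ takes $O(n)$ time and does not change $X$. If afterwards $l_i>u_i$ for some $i$, the problem is infeasible. We therefore assume that $l$ and $u$ are nondecreasing and $l\le u$, so that $X\ne\emptyset$. Put $l_0=l_1$ and $u_{n+1}=u_n$.

Let $A_i$ be the $i$th column of $A$. For $\lambda\in\R^d$ and $1\le j\le n+1$, define
\[
L_x(\lambda)=c\cdot x+\lambda\cdot(b-Ax),\qquad
g_j(\lambda)=\sum_{i=j}^n(c_i-\lambda\cdot A_i).
\]
These are affine functions of $\lambda$, and we store such a function as $d+1$ numbers. All the $g_j$ are computed in $O(n)$ time. We call a real number $t\in[l_1,u_n)$ a \emph{level}, and say that the index $j$ is \emph{available} at $t$ if $l_{j-1}\le t<u_j$. Table~\ref{tab:notation} collects the notation of this section.

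\begin{table}[htbp]
\centering
\caption{Notation for Section~\ref{sec:general}}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$L_x$, $g_j$ & the Lagrangian at $x$, and its gain per unit increase of $x_j,\dots,x_n$\\
$j_x(t)$, $j_v(t)$ & the index chosen at level $t$ by a vector $x$ or by a tree $v$\\
$\cF$, $p$ & the current list of trees, and the number of the current phase\\
$R$ & the current region of multipliers\\
$\cP$ & the pool of points of $X$ found so far\\
$\Phi$, $\Phi_\cP$ & the truncated dual function, and its lower bound from $\cP$\\
\bottomrule
\end{tabular}
\end{table}

The first lemma describes a point of $X$ as a choice of one available index at every level.

\begin{lemma}\label{lem:levels}
Let $l_1=x_0\le x_1\le\dots\le x_n\le x_{n+1}=u_n$. For a level $t$, let $j_x(t)$ be the index $j$ with $x_{j-1}\le t<x_j$. Then $x=(x_1,\dots,x_n)$ lies in $X$ if and only if $j_x(t)$ is available at $t$ for every level $t$. Moreover,
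\begin{equation}\label{eq:area}
L_x(\lambda)=\lambda\cdot b+l_1g_1(\lambda)+\int_{l_1}^{u_n}g_{j_x(t)}(\lambda)\,dt.
\end{equation}
\end{lemma}

So $L_x(\lambda)$ is maximal if $x$ picks, at every level, an available index with the largest $g_j(\lambda)$. We record such choices in binary trees.

\begin{definition}[Threshold tree]
A \emph{threshold tree} $v$ has a \emph{range} $\{a,\dots,e\}\subseteq\{1,\dots,n+1\}$ and defines an index $j_v(t)$ for each $t\in I_v=[l_{a-1},u_e)$. Either $v$ is a leaf with range $\{j\}$, and $j_v(t)=j$. Or $v$ is the \emph{join} of trees $v',v''$ with ranges $\{a,\dots,k\}$ and $\{k+1,\dots,e\}$ at a \emph{threshold} $\theta\in[l_k,u_k]$, and
\[
j_v(t)=\begin{cases}j_{v'}(t)&\text{if }t<\theta,\\ j_{v''}(t)&\text{if }t\ge\theta.\end{cases}
\]
The tree is \emph{valid} on $R\subseteq\R^d$ if, for all $\lambda\in R$ and $t\in I_v$, the index $j_v(t)$ maximizes $g_j(\lambda)$ among the indices of the range that are available at $t$. It is \emph{complete} if its range is $\{1,\dots,n+1\}$.
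\end{definition}

Because $\theta\in[l_k,u_k]$, induction shows that $j_v$ is a well-defined, nondecreasing, right-continuous function on $I_v$, and that $j_v(t)$ is available at $t$. Leaves are valid everywhere. By Lemma~\ref{lem:levels}, a complete tree $v$ has $j_v=j_x$ for a unique point $x=x(v)$ of $X$, and
\begin{equation}\label{eq:valid}
L_{x(v)}(\lambda)=\max_{x\in X}L_x(\lambda)\quad\text{for all }\lambda\in R,\text{ if $v$ is valid on $R$}.
\end{equation}

\begin{lemma}\label{lem:trees}
Threshold trees can be stored so that each of the following takes $O(p+1)$ time on trees of height at most $p$: evaluating $j_v(t)$; forming a join at a given threshold, without altering the two subtrees; and computing the affine function $L_{x(v)}$ of a complete tree. The vector $x(v)$ can be written out in $O(n)$ time.
\end{lemma}

Next we explain how to find a threshold that preserves validity. Take trees $v',v''$ with ranges $\{a,\dots,k\}$ and $\{k+1,\dots,e\}$. Let $t_1\le\dots\le t_r$, where $r=e-a+1$, be the numbers
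\[
\max\{u_j,l_k\}\quad(a\le j\le k)\qquad\text{and}\qquad\min\{l_{j-1},u_k\}\quad(k<j\le e)
\]
in sorted order. Then $t_1=l_k$ and $t_r=u_k$. This list is never written out.

The \emph{search} for the pair $(v',v'')$ starts with $\mathit{lo}=0$ and $\mathit{hi}=r$. While $\mathit{hi}-\mathit{lo}>1$, let $\mathit{mid}=\lfloor(\mathit{lo}+\mathit{hi})/2\rfloor$ and $t=t_{\mathit{mid}}$. The current \emph{probe} is the affine function
\[
h=\begin{cases}g_{j_{v'}(t)}-g_{j_{v''}(t)}&\text{if }t<u_k,\\ -1&\text{if }t=u_k.\end{cases}
\]
The search advances when its probe receives a sign. The sign $+1$ sets $\mathit{lo}\leftarrow\mathit{mid}$, and the sign $-1$ sets $\mathit{hi}\leftarrow\mathit{mid}$. When $\mathit{hi}-\mathit{lo}=1$, the search is \emph{finished} and yields the threshold $\theta=t_{\mathit{hi}}$. We call a sign $\sigma$ for $h$ \emph{correct on} $R$ if $\sigma h\ge0$ on $R$. Only weak inequalities are needed, so ties require no special treatment.

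\begin{lemma}\label{lem:join}
If $v',v''$ have height at most $p$, their search finishes after at most $p+1$ probes, and each probe can be computed in $O(p+1)$ time. If both trees are valid on a nonempty set $R$ and all signs received are correct on $R$, then their join at $\theta$ is valid on $R$.
\end{lemma}

To give signs to many probes at once, we use Megiddo's multidimensional search. We need a version with weak inequalities, and the appendix repeats his argument in that form.

\begin{lemma}[after Megiddo \cite{Meg84}]\label{lem:megiddo}
For each $d\ge1$ there is $\gamma_d>0$ with the following property. Suppose an oracle answers any affine function $h$ on $\R^d$ with a sign $\sigma$. Given $N$ affine functions, one can, in $O(N)$ time and with at most $2^{d-1}$ questions, give signs to at least $\gamma_dN$ of them that are correct on the intersection of the sets $\{\sigma h\ge0\}$ over the questions asked.
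\end{lemma}

It remains to supply the oracle. Let $\phi_0=-1-\sum_i|c_i|\max\{|l_i|,|u_i|\}$, so that $\phi_0<c\cdot x$ for all $x\in X$. For a finite set $\cP\subseteq X$, define
\[
\Phi(\lambda)=\max\Bigl\{\phi_0,\ \max_{x\in X}L_x(\lambda)\Bigr\},\qquad
\Phi_\cP(\lambda)=\max\Bigl\{\phi_0,\ \max_{x\in\cP}L_x(\lambda)\Bigr\},
\]
with $\Phi_\emptyset=\phi_0$. Each is a maximum of finitely many affine functions and is bounded below. Hence each attains its minimum on every nonempty polyhedron. Clearly $\Phi_\cP\le\Phi$, and enlarging $\cP$ can only increase $\Phi_\cP$. The next lemma says that a set $\cP$ which certifies the minimum on a hyperplane also tells us which side to keep.

\begin{lemma}\label{lem:cut}
Let $R$ be a polyhedron and $h$ an affine function such that $H=R\cap\{h=0\}$ is nonempty and $\min_H\Phi_\cP=\min_H\Phi$. Let $\lambda'$ minimize $\Phi_\cP$ over $R$, choose $\sigma\in\{+1,-1\}$ with $\sigma h(\lambda')\ge0$, and put $R'=R\cap\{\sigma h\ge0\}$. Then $\min_{R'}\Phi=\min_R\Phi$, and $\Phi_\cP\ge\min_R\Phi$ on $R\setminus R'$.
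\end{lemma}

Algorithm~\ref{alg:general} puts these parts together. The \emph{pool} $\cP$ is global, starts empty and only grows. Each of its points $x$ is stored as a complete tree together with $L_x$. The variables $\cF,p,R$ are local to a call of \textsc{Solve}, and \textsc{Cut} works on those of the call that invoked it. A recursive call copies only the list of roots in $\cF$, since trees are never altered.

\begin{algorithm}[htbp]
\caption{The recursive part of the algorithm for Problem~\eqref{lp:gen}}\label{alg:general}
\SetKwProg{Proc}{procedure}{}{}
\Proc{\textnormal{\textsc{Solve}}$(\cF,p,R)$}{
  \While(\tcp*[f]{phase $p$}){$\cF$ has $m\ge2$ trees}{
    form $\lfloor m/2\rfloor$ disjoint pairs of adjacent trees, and start a search for each\;
    \While(\tcp*[f]{one round}){fewer than half of the searches are finished}{
      apply Lemma~\ref{lem:megiddo} to the probes of the unfinished searches, with oracle \textsc{Cut}\;
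      advance each search whose probe received a sign\;
    }
    replace each finished pair in $\cF$ by its join, and abandon the other searches\;
    $p\leftarrow p+1$\;
  }
  add $x(v)$ to $\cP$, where $v$ is the only tree of $\cF$\;
}
\Proc{\textnormal{\textsc{Cut}}$(h)$}{
  \lIf{some sign $\sigma$ for $h$ is correct on $R$}{\Return $\sigma$}\label{line:test}
  \textsc{Solve}$(\cF,p,R\cap\{h=0\})$\;
  find a minimizer $\lambda'$ of $\Phi_\cP$ over $R$, and a sign $\sigma$ with $\sigma h(\lambda')\ge0$\;\label{line:min}
  $R\leftarrow R\cap\{\sigma h\ge0\}$\;
  \Return $\sigma$\;
}
\end{algorithm}

Put $\rho=5/6$. We say that a call \textsc{Solve}$(\cF,p,R)$ is \emph{proper} if
\begin{enumerate}[label=(\alph*)]
\item $R$ is a nonempty polyhedron in $\R^d_{\ge0}$;
\item the ranges of the trees in $\cF$ partition $\{1,\dots,n+1\}$ in order, and all these trees are valid on $R$;
\item $\cF$ has at most $(n+1)\rho^p$ trees, each of height at most $p$.
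\end{enumerate}
The \emph{initial call} has the $n+1$ leaves as $\cF$, with $p=0$ and $R=\R^d_{\ge0}$. It is proper.

\begin{theorem}\label{thm:correct}
A proper call \textnormal{\textsc{Solve}}$(\cF,p,R_0)$ terminates, and on return $\min_{R_0}\Phi_\cP=\min_{R_0}\Phi$. Conditions (a)--(c) hold at the start of each of its phases, and phase $s$ has at most $2(s+1)/\gamma_d$ rounds. Its recursive calls are proper and have regions of dimension less than $\dim R_0$.
\end{theorem}

\begin{proof}
We use induction on $\dim R_0$. Let $\mu_0=\min_{R_0}\Phi$. We show that the call maintains (a)--(c) together with
\begin{equation}\label{eq:inv}
\min_R\Phi=\mu_0\qquad\text{and}\qquad\Phi_\cP\ge\mu_0\ \text{ on }R_0\setminus R.
\end{equation}
All of these hold at the start.

Consider an execution of \textsc{Cut}$(h)$. If it returns in Line~\ref{line:test}, nothing changes. This is always the case when $R$ is a single point, which covers the base of the induction. Otherwise $h$ takes both positive and negative values on $R$. Then $R\cap\{h=0\}$ is nonempty and has smaller dimension than $R$, and the recursive call is proper. By induction, it terminates and establishes the hypothesis of Lemma~\ref{lem:cut}. That lemma shows that \eqref{eq:inv} is preserved. The new region is a nonempty subset of the old one, so (a)--(c) are preserved too. In both cases, the answer of \textsc{Cut} is correct on the resulting region. Since $R$ only shrinks, every sign given to a probe by Lemma~\ref{lem:megiddo} is correct on all later regions of this call.

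Now consider phase $s$, with $m\ge2$ trees. By Lemma~\ref{lem:join}, its searches can advance at most $(s+1)\lfloor m/2\rfloor$ times in total. Each round advances at least $\gamma_d\lfloor m/2\rfloor/2$ of them, so there are at most $2(s+1)/\gamma_d$ rounds. At the end of the phase, at least $\lfloor m/2\rfloor/2\ge m/6$ pairs are joined. This leaves at most $\rho m$ trees, each of height at most $s+1$. They are valid on $R$ by Lemma~\ref{lem:join}. So (a)--(c) hold for the next phase, and the call terminates.

The last tree is complete and valid on the final region $R$. Once its point is in $\cP$, equations \eqref{eq:valid} and \eqref{eq:inv} give $\Phi_\cP=\Phi\ge\mu_0$ on $R$. Hence $\Phi_\cP\ge\mu_0$ on all of $R_0$. As $\Phi_\cP\le\Phi$, the two minima agree.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every fixed $d\ge 1$, there is a deterministic algorithm that, in $O(n)$ time, finds an optimal solution of Problem~\eqref{lp:gen} or reports that it is infeasible.
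\end{theorem}

\begin{proof}
We make the initial call and then build a solution from the pool.

\emph{Work on the trees.} Let $T_k(p)$ be the largest running time of a proper call with parameter $p$ and a region of dimension at most $k$, including its recursive calls. We leave out, for now, the time for Lines~\ref{line:test} and~\ref{line:min} and for maintaining the inequalities that describe the regions. Put $T_k(p)=0$ if there is no such call, so that $T_{-1}=0$.

Phase $s$ has $O(n\rho^s)$ trees and $O(s+1)$ rounds. By Lemmas~\ref{lem:join} and~\ref{lem:megiddo}, a round takes $O(n\rho^s(s+1))$ time and makes at most $2^{d-1}$ recursive calls, each with parameter $s$. By Lemma~\ref{lem:trees}, the joins that end the phase and the final insertion into $\cP$ take no more time than this bound for a round. Hence
\[
T_k(p)\le\sum_{s\ge p}O\bigl(n\rho^s(s+1)^2+(s+1)\,T_{k-1}(s)\bigr).
\]
For any fixed exponent $\nu\ge0$, the inequality $p+i+1\le(p+1)(i+1)$ gives
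\[
\sum_{s\ge p}\rho^s(s+1)^\nu\le\rho^p(p+1)^\nu\sum_{i\ge0}\rho^i(i+1)^\nu=O\bigl(\rho^p(p+1)^\nu\bigr).
\]
By induction on $k=0,\dots,d$, we obtain $T_k(p)=O\bigl(n\rho^p(p+1)^{k+2}\bigr)$. In particular, $T_d(0)=O(n)$.

\emph{Work on the regions.} By (c), all phase numbers are $O(\log n)$. So a call executes \textsc{Cut} $O(\log^2n)$ times, not counting executions in its recursive calls. The recursion has depth at most $d$. Thus there are $O(\log^{2d}n)$ calls in total, $|\cP|=O(\log^{2d}n)$, and every region is described by $O(\log^2n)$ inequalities. Lines~\ref{line:test} and~\ref{line:min} amount to at most three linear programs, each with at most $d+1$ variables and polylogarithmically many constraints. The work left out above is therefore polylogarithmic in total, and so it is $O(n)$.

\emph{Building the solution.} For a nonempty polytope $Y\subseteq X$, let $\mathrm{val}(Y)=\max\{c\cdot x:x\in Y,\ Ax\le b\}$, with value $-\infty$ if there is no such $x$. Linear programming duality gives
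\[
\mathrm{val}(Y)=\inf_{\lambda\ge0}\ \max_{x\in Y}L_x(\lambda).
\]
So Theorem~\ref{thm:correct}, applied to the initial call, says that
\[
\max\{\phi_0,\mathrm{val}(\operatorname{conv}\cP)\}=\max\{\phi_0,\mathrm{val}(X)\}.
\]
Any finite value $\mathrm{val}(Y)$ exceeds $\phi_0$. Hence $\mathrm{val}(\operatorname{conv}\cP)=\mathrm{val}(X)$, and it is enough to solve
\[
\text{maximize }\sum_{x\in\cP}\omega_x\,c\cdot x\quad\text{subject to}\quad
\sum_{x\in\cP}\omega_x(b-Ax)\ge0,\quad\sum_{x\in\cP}\omega_x=1,\quad\omega\ge0.
\]
The data $c\cdot x$ and $b-Ax$ are the stored coefficients of $L_x$. This program has $d+1$ rows and polylogarithmically many columns, so trying all bases takes polylogarithmic time. If it is infeasible, so is Problem~\eqref{lp:gen}. Otherwise we get a basic optimal solution $\omega$, which has at most $d+1$ nonzero entries. We write out the corresponding points by Lemma~\ref{lem:trees} and return $\sum_x\omega_xx$, in $O(n)$ time.
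\end{proof}

With the reduction of Section~\ref{sec:mech}, this gives the following.

\begin{corollary}\label{cor:mech}
For fixed $d$ and sorted, distinct types, the extended problem can be solved, or shown to be infeasible, in $O(n)$ time.
\end{corollary}

Theorem~\ref{thm:main} also covers any number of separate increasing sequences that share the $d$ side constraints, where $n$ is their total length. Take $M$ larger than twice the absolute value of every bound, add $rM$ to the variables of the $r$th sequence, and concatenate the sequences. The order constraints between different sequences then follow from the bounds. So Corollary~\ref{cor:mech} extends to several categories of content, each with its own agents and its own reward function. The same device turns a linear multiple-choice knapsack problem into an instance of \eqref{lp:gen}, because the partial sums within a class form an increasing sequence in $[0,1]$.

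\section{A Lower Bound for Unsorted Types}\label{sec:lower}

If the types arrive in arbitrary order, sorting them and running Algorithm~\ref{alg:greedy} takes $O(n\log n)$ time. We show that this is optimal for algebraic computation trees, that is, for deterministic algorithms that use arithmetic operations, square roots and sign tests on real inputs. Ben-Or \cite{BenOr83} proved that such a tree has depth $\Omega(\log N)-O(n)$ if it decides membership in a subset of $\R^n$ with $N$ connected components.

\begin{theorem}\label{thm:lower}
Consider the basic problem with $B/C=3/2$ and $n\ge2$ unsorted types in $[1,2]$, the largest of which equals $2$. Every such instance has an optimal reward function with at most two jumps. Nevertheless, every algebraic computation tree that computes the optimal gross product on these instances has depth $\Omega(n\log n)$.
\end{theorem}

\begin{proof}
Let $q_{[r]}$ be the $r$th largest type. Put
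\[
e_r=\frac{r}{q_{[r]}}-\frac12,\qquad\kappa=\max_{2\le r\le n}\frac{r-1}{e_r}.
\]
Then $e_1=0$ and $e_r\ge(r-1)/2$, so $0<\kappa\le2$. We claim that the optimal gross product is $2+\kappa/2$.

Number the agents by increasing type. For a feasible solution $x$ of Problem~\eqref{lp:one}, let $\delta_r=x_{n-r+1}-x_{n-r}\ge0$, where $x_0=0$. The gross product is $\sum_rr\delta_r$. The budget constraint reads $\sum_rr\delta_r/q_{[r]}\le3/2$, and $\sum_r\delta_r=x_n\le2$. For every $r$ we have $r\le1+\kappa e_r=(1-\kappa/2)+\kappa r/q_{[r]}$. Hence
\[
\sum_rr\delta_r\le2\Bigl(1-\frac\kappa2\Bigr)+\frac{3\kappa}2=2+\frac\kappa2.
\]
For the converse, take $r\ge2$ attaining $\kappa$. Set $\delta_r=1/(2e_r)\le1$ and $\delta_1=2-\delta_r$, and let all other increments be zero. The top agent has quality $2$ and the others have quality at most $1$, so the caps are respected. The left side of the budget constraint is $1+\delta_re_r=3/2$, and the gross product is $2+(r-1)\delta_r=2+\kappa/2$. This proves the claim, and $f_x$ has at most two jumps.

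Let $s_r=2r/(2r-1)$. These are distinct numbers in $(1,2]$, with $s_1=2$. By the claim, the optimum is at most $5/2$ if and only if $e_r\ge r-1$ for all $r$, that is, if and only if $q_{[r]}\le s_r$ for all $r$.

Given a tree that computes the optimum, we build another one. It first checks, in $O(n)$ steps, that the input lies in $[1,2]^n$, has maximum $2$ and has sum $\sum_rs_r$. It then runs the given tree and accepts if the result is at most $5/2$. The accepted inputs are exactly the $n!$ permutations of $(s_1,\dots,s_n)$. Ben-Or's theorem now gives the bound $\Omega(n\log n)$.
\end{proof}

\appendix
\section*{Appendices}

\subsection*{Proof of Lemma~\ref{lem:impl}}
\begin{proof}
(i) Suppose $x_i>x_j$. Since $x_j<x_i\le q_i<q_j$, each of the two agents can produce the other's quality. Their incentive constraints give
\[
\frac{C(x_i-x_j)}{q_i}\le f(x_i)-f(x_j)\le\frac{C(x_i-x_j)}{q_j},
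\]
which contradicts $q_i<q_j$.

(ii) Agent $j$ can produce $x_{j-1}$, so $f(x_j)-f(x_{j-1})\ge C(x_j-x_{j-1})/q_j$. Summing over $j\le i$ and using $f(0)\ge0$ gives $f(x_i)\ge\pi_i(x)$.

The numbers $\pi_i(x)$ are nondecreasing, and they are equal for equal qualities. Hence $f_x(x_i)=\pi_i(x)$. As $f_x$ is constant between its jumps, it suffices to compare the utilities of agent $i$ at $x_0,\dots,x_n$. Moving from $x_{j-1}$ to $x_j$ changes her utility by $C(x_j-x_{j-1})(1/q_j-1/q_i)$. This is nonnegative for $j\le i$ and nonpositive for $j>i$, so $x_i$ is a best response.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:blocks}}
\begin{proof}
Iteration $i$ obtains $\chain(i)$ from $\chain(i+1)$, which is empty for $i=n$. It removes some leading members $j$, sets $\prv(j)=i$ for each of them, and puts $i$ in front. Every index is thus inserted once and removed at most once. This gives the time bound and (iii). The stopping condition gives $y_i>y_{\nxt(i)}$ whenever $\nxt(i)\le n$, which is (i).

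For (ii), call an interval of indices \emph{good} if the average of $z$ over each nonempty suffix is at least the average over the whole interval. Equivalently, the average over each nonempty prefix is at most the average over the whole interval. Singletons are good. The \textbf{while} loop concatenates a good interval of average $y'$ with a following good interval of average $y''\ge y'$. The union has an average $y\in[y',y'']$. A suffix that starts in the second interval has average at least $y''\ge y$. A proper suffix that starts in the first interval is the complement of a prefix of average at most $y'\le y$, so it also has average at least $y$. Hence the union is good.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:levels}}
\begin{proof}
If $x\in X$ and $j=j_x(t)$, then $l_{j-1}\le x_{j-1}\le t<x_j\le u_j$, so $j$ is available at $t$. Conversely, suppose $x\notin X$. If $x_i>u_i$ for some $i$, take the level $t=u_i$. Then $j=j_x(t)\le i$, so $u_j\le t$ and $j$ is not available. If $x_i<l_i$ for some $i$, take the level $t=x_i$. Then $j=j_x(t)\ge i+1$, so $l_{j-1}>t$ and again $j$ is not available.

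Summation by parts and $g_{n+1}=0$ give
\[
\sum_{i=1}^n(c_i-\lambda\cdot A_i)\,x_i=x_0\,g_1(\lambda)+\sum_{j=1}^{n+1}(x_j-x_{j-1})\,g_j(\lambda),
\]
which is \eqref{eq:area} after adding $\lambda\cdot b$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:trees}}
\begin{proof}
A node stores the ends of its range, its threshold and pointers to its children. We find $j_v(t)$ by following one path from the root. For a tree $v$ with range $\{a,\dots,e\}$ and for $t\in[l_{a-1},u_e]$, let
\[
S_v(t)=\int_{l_{a-1}}^tg_{j_v(s)}\,ds,
\]
an affine function of $\lambda$. A leaf $j$ has $S_v(t)=(t-l_{j-1})g_j$. The join $v$ of $v',v''$ at $\theta$ also stores $\Delta_v=S_{v'}(\theta)-S_{v''}(\theta)$, which is defined because $\theta\in[l_k,u_k]$. Then $S_v(t)=S_{v'}(t)$ for $t\le\theta$, and $S_v(t)=\Delta_v+S_{v''}(t)$ for $t>\theta$. So $S_v(t)$ is also computed along one path. A join needs two such computations and one new node. For a complete tree, \eqref{eq:area} gives $L_{x(v)}=\lambda\cdot b+l_1g_1+S_v(u_n)$.

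To write out $x(v)$, pass to each node the interval of levels that reach it, starting with $[l_1,u_n)$ at the root. Suppose a node receives $[\alpha,\beta)$, has threshold $\theta$, and splits its range between $k$ and $k+1$. It sets $x_k=\min\{\beta,\max\{\alpha,\theta\}\}$ and passes $[\alpha,x_k)$ and $[x_k,\beta)$ to its children. Then leaf $j$ receives $[x_{j-1},x_j)$, so $j_x=j_v$. The tree has $2n+1$ nodes.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:join}}
\begin{proof}
We have $r\le2^{p+1}$, so there are at most $p+1$ probes. The list $t_1,\dots,t_r$ is the merge of two nondecreasing lists, each of whose entries is accessible in $O(1)$ time. Hence $t_{\mathit{mid}}$ can be found in $O(\log r)$ time, by binary search for the number of entries that the first list contributes to $t_1,\dots,t_{\mathit{mid}}$. Lemma~\ref{lem:trees} then gives the probe in $O(p+1)$ time.

Let $v$ be the join, and fix $\lambda\in R$ and $t\in I_v$. If $t<l_k$, no index of $v''$ is available at $t$, and $t<\theta$. If $t\ge u_k$, no index of $v'$ is available at $t$, and $t\ge\theta$. In both cases $j_v(t)$ is a maximizer, because the subtrees are valid.

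At a level $s\in[l_k,u_k)$, an index $j\le k$ is available exactly when $s<u_j$, and an index $j>k$ is available exactly when $l_{j-1}\le s$. Put $M'(s)=g_{j_{v'}(s)}(\lambda)$ and $M''(s)=g_{j_{v''}(s)}(\lambda)$. By validity, these are maxima over a shrinking and a growing set, respectively. So $M'$ is nonincreasing and $M''$ is nondecreasing on $[l_k,u_k)$. Two cases remain.
\begin{enumerate}
\item $\theta\le t<u_k$. Then $\mathit{hi}<r$, so the probe at $\theta=t_{\mathit{hi}}$ received the sign $-1$. Thus $M'(t)\le M'(\theta)\le M''(\theta)\le M''(t)$, and $j_v(t)=j_{v''}(t)$ is a maximizer.
\item $l_k\le t<\theta$. Then $\mathit{hi}\ge2$ and $\mathit{lo}\ge1$, so the probe at $t_{\mathit{lo}}$ received the sign $+1$. It was therefore not the constant $-1$. Hence $t_{\mathit{lo}}<u_k$ and $M'(t_{\mathit{lo}})\ge M''(t_{\mathit{lo}})$. If $t\le t_{\mathit{lo}}$, monotonicity gives $M'(t)\ge M''(t)$. If $t_{\mathit{lo}}<t<t_{\mathit{hi}}$, then $(t_{\mathit{lo}},t]$ contains no member of the list. So the same indices of the range are available at $t$ as at $t_{\mathit{lo}}$, and again $M'(t)\ge M''(t)$. Thus $j_v(t)=j_{v'}(t)$ is a maximizer.\qedhere
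\end{enumerate}
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:megiddo}}
\begin{proof}
We use induction on $d$. We may multiply a function by any nonzero number, provided we adjust its sign accordingly at the end.

For $d=1$, constant functions get a sign at once. Scale the others to the form $\lambda_1-a_i$, and ask about $\lambda_1-\bar a$, where $\bar a$ is a median of the $a_i$. Either answer yields signs for at least half of them. So we can take $\gamma_1=1/2$.

Let $d\ge2$ and $\gamma_d=\gamma_{d-1}^2/4$. If at least half of the functions do not involve $\lambda_d$, apply the induction hypothesis to those. Otherwise, scale the $N'>N/2$ functions that involve $\lambda_d$ so that its coefficient is $1$. Let $\bar s$ be a median of their coefficients of $\lambda_{d-1}$, and put $\xi=\lambda_d+\bar s\lambda_{d-1}$. Each of these functions has the form
\[
\xi+s\lambda_{d-1}+(\text{an affine function of }\lambda_1,\dots,\lambda_{d-2}).
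\]
Form $\lceil N'/2\rceil$ disjoint pairs $(h,h')$ with coefficients $s\ge0\ge s'$. If $N'$ is odd, the median function is paired with itself. For each pair, choose $\eta\in[0,1]$ with $(1-\eta)s+\eta s'=0$, and put $G=(1-\eta)h+\eta h'$ and $E=h-h'$. Then $G$ depends only on $\lambda_1,\dots,\lambda_{d-2},\xi$, and $E$ depends only on $\lambda_1,\dots,\lambda_{d-1}$.

Apply the induction hypothesis to all the functions $G$. Then apply it to the functions $E$ of those pairs whose $G$ received a sign. At least $\gamma_{d-1}^2N/4$ pairs now have both signs. We have
\[
h=G+\eta E\qquad\text{and}\qquad h'=G-(1-\eta)E.
\]
So the sign of $G$ is correct for $h$ if the two signs agree, and for $h'$ if they differ. This takes $O(N)$ time and at most $2\cdot2^{d-2}$ questions.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:cut}}
\begin{proof}
Let $\mu=\min_H\Phi$, and take $\lambda\in R\setminus R'$. Since $\sigma h(\lambda)<0\le\sigma h(\lambda')$, the segment from $\lambda'$ to $\lambda$ contains a point $\lambda''\in H$. By convexity and the choice of $\lambda'$,
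\[
\mu\le\Phi_\cP(\lambda'')\le\max\{\Phi_\cP(\lambda'),\Phi_\cP(\lambda)\}=\Phi_\cP(\lambda)\le\Phi(\lambda).
\]
As $H\subseteq R'\subseteq R$, we also have $\min_R\Phi\le\min_{R'}\Phi\le\mu$. Both claims follow.
\end{proof}

\end{document}
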